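# Linear-Quadratic Control and Mean Field Games without Perfect Recall: Long-Run Optimality of Linear Feedback for a Scalar Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent steers a scalar hidden linear diffusion with constant coefficients and pays a quadratic cost. A noisy observation of the state drives an arbitrary finite-dimensional linear filter, and the agent remembers only the last $\delta\ge0$ time units of its output. Her actions therefore carry messages to her later decisions, as in Witsenhausen's counterexample. We prove that a time-invariant linear feedback nevertheless minimizes the long-run average cost over all Borel, time-dependent strategies, unless every strategy has infinite cost. No smallness condition is needed. On a horizon $T$ this feedback is optimal up to $O(\log T)$, and up to $O(1)$ if the filter is stable. The proof rests on a Jarzynski-type inequality on path segments. Two examples show that the theorem fails if the control enters the observation directly or if a second hidden state is added. As applications, we find the equilibria of an ergodic interbank lending game with endogenous private signals and, for an integrated scalar signal, the exact asymptotic cost of forgetting as $\delta\to\infty$.

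## 1. Introduction

Mean field game (MFG) theory, which goes back to Lasry and Lions [1] and to Huang, Malhamé, and Caines [2], replaces a large game by one agent's control problem and a consistency condition. Linear-quadratic-Gaussian (LQG) models are tractable because this control problem has a linear solution. Under partial observation, linearity comes from the separation principle, which requires perfect recall (PR).

Zhang, Zhang, and Yao [3] introduce partially observed MFGs without perfect recall (WPR), in which the control depends on the current signal value alone. They derive a maximum principle and, under regularity and stability hypotheses, the existence of equilibria. In their LQG example, and in their major-minor model [4], a chaos expansion shows that the equilibrium is affine. Both arguments require an exogenous signal.

If the signal observes the controlled state, as in the general model of [3], today's action changes what the agent will know tomorrow, and the problem is no longer convex. Witsenhausen [5] shows that nonlinear strategies can then beat linear ones. Lipsa and Martins [6] find this effect for a scalar memoryless controller on a finite horizon, and Park and Sahai [7] for a scalar average-cost problem with two controllers. Ho and Chu [8] prove linear optimality under partially nested information; Bansal and Başar [9] prove it for certain two-stage problems by information-theoretic bounds; and Lu and Li [10] use entropy and transport inequalities to determine when it holds in Witsenhausen's two-stage problem. For dynamic problems with limited memory, Levine and Athans [11] and Han and Kwon [12] impose linearity, while Tottori and Kobayashi [13] solve the optimality equations under a Gaussian ansatz. These works leave open whether the resulting linear rules are optimal.

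We answer this question for a scalar hidden state, constant coefficients, and long horizons. The agent knows
$$\mathcal G_t=\sigma(y_s:t-\delta\le s\le t),$$
where $y$ is any finite-dimensional linear filter of a Kalman–Bucy observation. There are three contributions.

First, Theorem 4.3 gives a dichotomy for all values of the parameters. Either every strategy has infinite average cost, or there are a linear feedback $K^*$ with average cost $J^*$ and constants $c,C>0$ such that every Borel strategy satisfies
$$J_T(u)\ \ge\ TJ^*+c\,\mathbb E\int_0^T|u_t-K^*(\mathbf y_t)|^2dt-C\log(2+T).$$
Here $J_T$ is the cost on $[0,T]$ and $\mathbf y_t$ is the remembered segment. The logarithm can be dropped for a stable filter. We do not claim exact optimality on a fixed finite horizon.

Second, Theorem 5.1 shows that the two structural restrictions cannot be removed. If the control enters the observation drift, or if the hidden state is two-dimensional, nonlinear strategies can beat all time-varying affine ones.

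Third, Theorem 6.1 solves an ergodic interbank game with endogenous signals, and Theorem 6.2 compares PR with WPR. For an integrated scalar signal, the loss from a window of length $\delta$ is asymptotic to $C_*e^{-2\varpi\delta}$, with both constants explicit.

The main idea is the following. A control that cannot see the hidden state translates that state without contracting it, so it cannot remove entropy. When the hidden state is scalar, the gain from any deviation equals a positive constant times the entropy it removes, minus a square.

The exponential inequality that expresses this is modeled on the identities of Jarzynski [14] and Hatano and Sasa [15]. The link between contraction and cooling by feedback appears in Kim and Qian [16]. We also use coupling by change of measure for delay equations, as in Es-Sarhir, von Renesse, and Scheutzow [17].

The model is set up in Section 2. Sections 3 and 4 lead to the main theorem, Section 5 contains the counterexamples, and Section 6 the applications. All proofs are in the appendices.

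## 2. Problem Statement

### 2.1. System Dynamics and WPR Information Structure

Let $W$ and $B$ be independent standard Brownian motions of dimensions $1$ and $d_Y$. The state $x$, the observation $Y$, and the signal $y\in\mathbb R^{d_y}$ satisfy
$$dx_t=(ax_t+u_t)dt+\sigma dW_t,\qquad dY_t=hx_tdt+dB_t,\qquad dy_t=Fy_tdt+G\,dY_t,\tag{2.1}$$
with $Y_t=0$ and $y_t=0$ for $t\le0$. The costs are
$$J_T(u)=\mathbb E\int_0^T(qx_t^2+u_t^2)dt,\qquad \bar J(u)=\limsup_{T\to\infty}J_T(u)/T .$$

**Assumption (H0) [Scalar Hidden State].** The processes $x$ and $u$ are scalar. The data $a\in\mathbb R$, $\sigma>0$, $q>0$, $h\in\mathbb R^{d_Y}$, $\delta\in[0,\infty)$ and the matrices $F,G$ are constant. The initial state $x_0\in L^2$ has a given law and is independent of $(W,B)$.

Let $\mathcal C=C([-\delta,0];\mathbb R^{d_y})$ with the supremum norm, and let $\mathbf y_t(r)=y_{t+r}$. An *admissible control* consists of a Borel function $\phi$ and a weak solution of (2.1) on $[0,T]$ such that
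$$u_t=\phi(t,\mathbf y_t),\qquad \mathbb E\int_0^Tu_t^2dt<\infty .$$
This class is denoted by $\mathcal U_T$. For $\bar J$ we use controls on $[0,\infty)$ that belong to every $\mathcal U_T$. Constants $c,C>0$ depend only on the data and may change from line to line.

**Remark 2.1.** The choice $\delta=0$ is the information structure of [3]. Every signal $dy=(Fy+h'x)dt+G\,dB$ with invertible $G$ has the form (2.1). So does any bank of moving averages with exponential weights, computed from a single observation.

### 2.2. Linear Strategies

We make three normalizations, none of which changes $\mathcal G_t$.

- Projecting $Y$ onto $(\ker G)^\perp$, we assume that $G$ has a left inverse $G^\dagger$.
- Restricting $y$ to the subspace in which it moves, we assume that $(F,G)$ is controllable.
- Changing basis, we write $y=(y^-,y^+)$ and $F=\operatorname{diag}(F_-,F_+)$, with corresponding blocks $G_-,G_+$ of $G$. The eigenvalues of $F_-$ have negative real parts, and those of $F_+$ have nonnegative real parts.

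Either block may be absent. Put $d_+=\dim y^+$.

Let $\mathbb H$ be the closed subspace of kernels $k\in L^2(\mathbb R_+;\mathbb R^{d_Y})$ such that
$$k(r)=G_-^\top e^{F_-^\top(r-\delta)}\nu\qquad(r>\delta)$$
for some vector $\nu$. Such a kernel defines the $\mathcal G_t$-measurable control
$$u_t=\int_0^tk(t-r)\cdot dY_r=\int_{t-\delta}^tk(t-r)\cdot G^\dagger(dy_r-Fy_rdr)+\nu\cdot y^-_{t-\delta}.\tag{2.2}$$
For some $\mu_0>0$, the Laplace transform $\hat k$ is analytic and bounded by $C\|k\|_{L^2}$ on $\operatorname{Re}z\ge-\mu_0$. We call $k$ *stabilizing* if
$$\Delta_k(z)=z-a-h\cdot\hat k(z)$$
has no zero with $\operatorname{Re}z\ge0$. In that case $|\Delta_k(z)|/(1+|z|)$ is bounded away from zero on a slightly larger half-plane, so the property is open in $(a,k)$. The stationary cost of a stabilizing kernel is
$$\mathcal J(k)=\frac1{2\pi}\int_{\mathbb R}\frac{q\sigma^2+(q+a^2+\omega^2)|\hat k|^2+\sigma^2|h\cdot\hat k|^2}{|\Delta_k|^2}\,d\omega,\tag{2.3}$$
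with transforms evaluated at $i\omega$. A stabilizing kernel is *critical* if the derivative of $\mathcal J$ vanishes in every direction of $\mathbb H$.

**Remark 2.2.** If $a<0$, then $k=0$ is stabilizing. If $\delta>0$ and $h\ne0$, then $k=-(|a|+1)h|h|^{-2}\varepsilon^{-1}1_{[0,\varepsilon]}$ is stabilizing for small $\varepsilon$. Indeed, any zero of $\Delta_k$ in the closed right half-plane satisfies $|z|\le2|a|+1$, and on that set $\Delta_k\to z-a+|a|+1$ uniformly.

## 3. Optimality Conditions for Linear Strategies

### 3.1. Existence of a Critical Kernel

**Lemma 3.1.** *Let $a_n\to a$, and let $k_n\in\mathbb H$ be stabilizing for $a_n$, with bounded costs (2.3). Then a subsequence converges weakly to a kernel that is stabilizing for $a$, and its cost is at most the lower limit of the costs along that subsequence. In particular, if a stabilizing kernel exists, then $\mathcal J$ attains its minimum at a critical kernel.*

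*Proof.* See Appendix A.1.

The component $y^+$ need not become stationary, so we split it off. For $\ell\in\mathbb R^{d_+}$ let $\iota\ell\in\mathcal C$ be the segment $r\mapsto(0,e^{F_+r}\ell)$. Set
$$\mathbf y^\circ=\mathbf y-\iota\,\mathbf y^+(0),\qquad Z_t=(x_t,\mathbf y_t^\circ)\in\mathsf E:=\mathbb R\times\{\mathbf y\in\mathcal C:\mathbf y^+(0)=0\}.$$
Along solutions of (2.1), the segment $\mathbf y_t^\circ$ and the pair $\big(y_t^-,(Y_t-Y_{t-r})_{0\le r\le\delta}\big)$ are bounded linear functions of each other.

**Lemma 3.2.** *Let $k$ be critical. Then (2.2) equals $K(\mathbf y_t)=K(\mathbf y^\circ_t)$ for a continuous linear functional $K$ on $\mathcal C$. Under this feedback $Z$ is an autonomous linear system. Its noise-free semigroup satisfies $\|S_t\|\le Ce^{-\mu t}$ for some $\mu>0$. It has a centered Gaussian invariant law $\gamma$, and $\int(qx^2+K^2)d\gamma=\mathcal J(k)$.*

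*Proof.* See Appendix A.2.

### 3.2. The Stationary Maximum Principle

Fix a critical kernel and regard $x$ and $K$ as functionals on $\mathsf E$. Let $\mathbf b=(1,0)\in\mathsf E$ be the direction in which the control acts. Define
$$\mathsf P(\zeta,\zeta')=\int_0^\infty\big[q\,x(S_t\zeta)\,x(S_t\zeta')+K(S_t\zeta)K(S_t\zeta')\big]dt,\qquad \mathsf P(\zeta)=\mathsf P(\zeta,\zeta),$$
and
$$p=\mathsf P(\mathbf b,\cdot),\qquad P_0=\mathsf P(\mathbf b)>0,\qquad R=(K+p)/P_0 .$$
The functional $p$ is the adjoint variable, and $2(K+p)$ is the control gradient of the Hamiltonian. Since $R(\mathbf b)=1$, the difference $R-x$ depends on $\mathbf y^\circ$ only.

**Theorem 3.3.** *Under $\gamma$, the variable $R$ is independent of $\mathbf y^\circ$ and has variance $V>0$.*

*Proof.* See Appendix A.3.

This is the stationary form of the WPR maximum principle, $\mathbb E_\gamma[K+p\mid\mathbf y^\circ]=0$. It also gives $R=x-\mathbb E_\gamma[x\mid\mathbf y^\circ]$. Thus the Hamiltonian gradient is a positive multiple of the estimation error. This is where a scalar hidden state is essential.

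**Lemma 3.4.** *Let $u$ be progressively measurable with $\mathbb E\int_0^Tu^2dt<\infty$, and put $v_t=u_t-K(\mathbf y_t)$. For $0\le s\le t\le T$,*
$$\mathbb E\int_s^t(qx_r^2+u_r^2)dr=(t-s)\mathcal J(k)+\mathbb E\mathsf P(Z_s)-\mathbb E\mathsf P(Z_t)+\mathbb E\int_s^t\big[v_r^2+2P_0v_rR(Z_r)\big]dr.\tag{3.1}$$

*Proof.* See Appendix A.4.

## 4. Global Optimality of Linear Feedback

The term $v_rR(Z_r)$ in (3.1) would have mean zero if a deviation left the law of $Z$ unchanged. It measures what the agent gains or loses by altering her own information. We show that in the long run it is never a gain.

### 4.1. An Entropy Inequality

Keep a critical kernel fixed. For $\kappa\ge0$, define $\mathcal U_T^\kappa$ like $\mathcal U_T$, but with $u_t=\phi(t,\mathbf y_t)+\kappa x_t$. The case $\kappa>0$ is needed only for part (b) of Theorem 4.3. Let $\bar\gamma$ be the $\sigma$-finite measure on $\mathbb R\times\mathcal C$ obtained from $\gamma\otimes\mathrm{Leb}$ by the map $(\zeta,\ell)\mapsto\zeta+(0,\iota\ell)$.

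**Lemma 4.1.** *Let $0\le s\le t$ and $\kappa\ge0$, and let $w$ be bounded and Lipschitz on $[s,t]\times\mathcal C$. Start (2.1) from $\bar\zeta\in\mathbb R\times\mathcal C$, with control $K(\mathbf y_r)+v_r$, where $v_r=1_{r\ge s}\,(w(r,\mathbf y_r)+\kappa x_r)$. For every continuous probability density $\Phi$ on $\mathbb R^{d_+}$, with $\Phi=1$ if $d_+=0$,*
$$\int\mathbb E_{\bar\zeta}\Big[\exp\Big(-\frac1V\int_s^tv_rR(Z_r)dr\Big)\,\Phi\big(e^{-F_+t}y_t^+\big)\Big]\bar\gamma(d\bar\zeta)\le1 .$$

*Proof.* See Appendix B.1.

The next lemma passes to Borel strategies and to the actual initial condition. Put $t_0=\delta+1$.

**Lemma 4.2.** *Let $u\in\mathcal U_T^\kappa$, $v_r=u_r-K(\mathbf y_r)$, and $t_0\le s\le t\le T$. Then*
$$-\mathbb E\int_s^tv_rR(Z_r)dr\le C\Big(1+\mathbb E\|Z_{s-t_0}\|^2+\mathbb E\int_{s-t_0}^sv_r^2dr+d_+\log\big(2+T+J_T(u)\big)\Big).$$

*Proof.* See Appendix B.2.

### 4.2. The Main Theorem

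**Theorem 4.3.** *Suppose Assumption (H0) holds.*

*(a) If $\mathbb H$ contains a stabilizing kernel, then it contains exactly one critical kernel $k^*$. Let $K^*$ be its feedback and $J^*=\mathcal J(k^*)$. There are $c,C>0$ such that, for all $T>0$ and $u\in\mathcal U_T$,*
$$J_T(u)\ge TJ^*+c\,\mathbb E\int_0^T|u_t-K^*(\mathbf y_t)|^2dt-C\big(1+d_+\log(2+T)\big),\tag{4.1}$$
*while $J_T(K^*)\le TJ^*+C$. Hence $K^*$ minimizes $\bar J$ over all admissible controls, and every minimizer satisfies*
$$\frac1T\,\mathbb E\int_0^T|u_t-K^*(\mathbf y_t)|^2dt\longrightarrow0 .$$

*(b) If $\mathbb H$ contains no stabilizing kernel, then $T^{-1}\inf_{\mathcal U_T}J_T\to\infty$.*

*Proof.* See Appendix B.3.

**Example 4.4.** Take $\delta=0$ and a scalar signal $dy=-fy\,dt+dY$ with $f>0$ and $h\neq0$. The feedback $u=\nu y$ is stabilizing exactly when $f>a$ and $h\nu<-af$. Formula (2.3) becomes
$$\frac{q\sigma^2+\nu^2}{2(f-a)}+\frac{q\sigma^2f^2+(q+a^2+h^2\sigma^2)\nu^2}{2(f-a)(-af-h\nu)} .$$
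If $f>a$, the minimum of this convex function of $\nu$ is the optimal average cost over all Borel strategies $\phi(t,y_t)$. If $f\le a$, no strategy has finite average cost.

## 5. Limits of Linear Optimality

Take $\delta=0$, $q=21$, and
$$dx_t=(-10x_t+u_t)dt+dW_t,\qquad x_0=0 .$$
With the signal $dy=2x\,dt+\varepsilon dB$ we have $\mathbb H=\{0\}$. Theorem 4.3 then gives the optimal average cost $21/20$ for every $\varepsilon>0$. Consider instead
$$\text{(A)}\quad dy_t=(2x_t+u_t)dt+\varepsilon dB_t,$$
$$\text{(B)}\quad dy_t=(2x_t+\tilde x_t)dt+\varepsilon dB_t,\qquad d\tilde x_t=\varepsilon^{-1}(u_t-\tilde x_t)dt+d\tilde W_t,\quad\tilde x_0=0,$$
where $\tilde W$ is another independent Brownian motion. In (A) the control enters the observation. In (B) it does not, but there are two hidden states. In both models a strategy has the form $u_t=\phi(t,y_t)$.

**Theorem 5.1.** *In each of the models (A) and (B), the infimum of $\bar J$ over admissible controls tends to $1$ as $\varepsilon\downarrow0$. There is $c>0$ such that, for all small $\varepsilon$, every admissible control $u_t=k_ty_t+f_t$ with deterministic $k_t,f_t$ satisfies $\bar J(u)\ge1+c$.*

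*Proof.* See Appendix C.

The nonlinear strategy stores an estimate of $x_t$ in the fine position of $y_t$. It is a moving version of the quantizers in [5] and in Mitter and Sahai [18].

## 6. An Interbank Lending Example with Endogenous Signals

### 6.1. Model and Equilibria

We adapt the example of [3], which builds on Carmona, Fouque, and Sun [19]. The latent factor of that example is omitted, since it would be a second hidden state. Each bank instead receives a private signal of its own reserve gap.

Given a deterministic mean control $\bar u\in L^2_{\rm loc}(\mathbb R_+)$, let $m_t=\mathbb EX_0+\int_0^t\bar u_sds$ and
$$dX_t=[\mathsf a(m_t-X_t)+u_t]dt+\sigma dW_t,\qquad X_0\in L^2 .$$
The signal is generated as in (2.1) from $x_t=X_t-m_t$, and $u_t=\phi(t,\mathbf y_t)$. The bank minimizes
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Big[\frac12u_t^2+\mathsf R_cu_t\bar u_t-\mathsf q\,u_t(m_t-X_t)+\frac{\mathsf Q}2(m_t-X_t)^2\Big]dt .$$
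An *equilibrium* is a pair $(u,\bar u)$ such that $u$ is optimal, has finite cost, and satisfies $\mathbb Eu_t=\bar u_t$ for almost every $t$. Then $m_t=\mathbb EX_t$.

**Theorem 6.1.** *Let $\mathsf a,\mathsf Q>0$ and $\mathsf R_c,\mathsf q\ge0$. Let $K^*$ and $J^*$ be given by Theorem 4.3 for $a=-\mathsf a$ and $q=\mathsf Q+2\mathsf a\mathsf q$. Then $(K^*,0)$ is an equilibrium. Every equilibrium has cost $(J^*-\mathsf q\sigma^2)/2$ and satisfies*
$$\frac1T\,\mathbb E\int_0^T\big(|u_t-K^*(\mathbf y_t)|^2+\bar u_t^2\big)dt\longrightarrow0 .$$

*Proof.* See Appendix D.1.

### 6.2. Comparison of PR and WPR

Return to (2.1), with $a\in\mathbb R$ arbitrary and the integrated scalar signal $y=Y$. Thus $F=0$ and $G=1$, and we assume $h\ne0$. Put
$$\alpha=\sqrt{a^2+q},\qquad\beta=\sqrt{a^2+h^2\sigma^2},\qquad\varpi=a+\alpha+\beta .$$
The classical PR value is $J_{\rm PR}=\sigma^2(a+\alpha)+(a+\alpha)^2(a+\beta)/h^2$. Let $J_\delta$ be the infimum of $\bar J$ over all admissible controls with window length $\delta$.

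**Theorem 6.2.** *For this signal, $J_0=q\sigma^2/(2|a|)$ if $a<0$, and $J_0=\infty$ otherwise. As $\delta\to\infty$,*
$$J_\delta-J_{\rm PR}\sim\frac{8\varpi^3(a+\alpha)^2(a+\beta)^2}{h^2(\varpi+\alpha)^2(\varpi+\beta)^2}\;e^{-2\varpi\delta}.$$

*Proof.* See Appendix D.2.

Thus the current value of an integrated signal has no long-run worth, however precise it is. For long windows the relevant rate $\varpi$ is strictly larger than the forgetting rate $\beta$ of the Kalman–Bucy filter.

## 7. Conclusion

For a scalar hidden state with constant coefficients, a stabilizing linear rule that satisfies the stationary WPR maximum principle is optimal in the long run among all Borel strategies. This holds for every finite-dimensional linear filter and every window length. It yields equilibria with endogenous signals and the asymptotic cost of forgetting. Direct action on the signal, or a second hidden state, can destroy the conclusion. It remains open to characterize the multidimensional models in which it survives and to describe exact finite-horizon optimizers.

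## Appendix A. Proofs for the Linear Strategies

### A.1. Proof of Lemma 3.1

Since $|\Delta_{k_n}|^2\le C(1+\omega^2+|\hat k_n|^2)$, bounded costs give
$$\int\min\big(|\hat k_n|^2,\,1+\omega^2\big)d\omega\le C.\tag{A.1}$$
Weak convergence in $\mathbb H$ implies locally uniform convergence of the transforms.

Suppose that $\|k_n\|\to\infty$ and $k_n/\|k_n\|\rightharpoonup k'$ along a subsequence. If $k'\ne0$, then $\hat k'\ne0$ almost everywhere by analyticity. Hence $|\hat k_n|\to\infty$ almost everywhere, and Fatou's lemma contradicts (A.1).

If $k'=0$, then $\int_{|\omega|\le\Omega}|\hat k_n|^2=o(\|k_n\|^2)$ for each $\Omega$. By (A.1), the set where $|\omega|>\Omega$ and $|\hat k_n|^2>1+\omega^2$ has measure at most $C/\Omega^2$. Plancherel's theorem and the bound $|\hat k_n|\le C\|k_n\|$ give
$$2\pi\|k_n\|^2\le C+\big(o(1)+C/\Omega^2\big)\|k_n\|^2,$$
which is impossible for large $\Omega$.

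So a subsequence converges weakly to some $k\in\mathbb H$. By Hurwitz's theorem, $\Delta_k$ has no zero with $\operatorname{Re}z>0$. Fatou's lemma gives the bound on (2.3). In particular $\int|\Delta_k|^{-2}d\omega<\infty$, which excludes zeros of the analytic function $\Delta_k$ on the imaginary axis. The last assertion follows because the stabilizing kernels form an open set. ∎

### A.2. Proof of Lemma 3.2

Write $\Delta=\Delta_k$, and let $\mathcal N$ be the numerator in (2.3). Differentiation gives $\mathcal J'(k)k'=\pi^{-1}\operatorname{Re}\int\mathcal D\cdot\overline{\hat k'}\,d\omega$, where
$$\mathcal D=\frac{(q+a^2+\omega^2)\hat k+\sigma^2(h\cdot\hat k)h}{|\Delta|^2}+\frac{\mathcal N h}{|\Delta|^2\,\overline\Delta}.$$
Because $\hat k$ is bounded,
$$|\mathcal D-\hat k|\le C\big(|\hat k|(1+|\omega|)^{-1}+(1+|\omega|)^{-3}\big).$$
Thus $\mathcal D-\hat k$ is the Fourier transform of a function in $H^1(\mathbb R)$. Criticality in the directions of $L^2(0,\delta)$ shows that $k|_{(0,\delta)}\in H^1$. Integration by parts in (2.2) now defines $K$ on $\mathcal C$, and $K(\iota\ell)=0$. Adding $\iota\ell$ to the initial segment adds $\iota e^{F_+t}\ell$ to $\mathbf y_t$ and changes nothing else. Hence $Z$ is autonomous.

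Consider the noise-free solution starting from $\zeta\in\mathsf E$. It satisfies
$$\dot x=ax+(h\cdot k)*x+\rho,$$
where $\rho_t$ is the value of $K$ along the continuation of the initial segment by $\dot y=Fy$. The function $\rho$ decays exponentially, with a constant proportional to $\|\zeta\|$. We have $\hat x=(x(\zeta)+\hat\rho)/\Delta$, so the Paley–Wiener theorem gives $\|e^{\mu t}x\|_{L^2}\le C\|\zeta\|$ for small $\mu>0$. The equation gives the same bound for $\dot x$. Therefore $|x_t|\le Ce^{-\mu t}\|\zeta\|$. We take $\mu$ smaller than the decay rate of $e^{F_-t}$. The same bound then holds for $y_t^-$ and for the increments of $Y$ over the window, which proves $\|S_t\|\le Ce^{-\mu t}$.

With two-sided noises, the solutions started from $0$ at time $-n$ therefore converge in $L^2$ to a stationary centered Gaussian solution. Let $\gamma$ be its law at time $0$. Put $\xi_t=x(S_t\mathbf b)$ and $\eta_t=K(S_t\mathbf b)$, so that $\hat\xi=1/\Delta$ and $\hat\eta=h\cdot\hat k/\Delta$. The impulse responses of $(\sqrt q\,x,K)$ to $\sigma dW$ and to $dB^i$ are
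$$\mathsf g_0=(\sqrt q\,\xi,\ \eta),\qquad \mathsf g_i=(\sqrt q\,\xi*k_i,\ k_i+\eta*k_i).$$
Since $1+\hat\eta=(z-a)/\Delta$, Plancherel's theorem gives
$$\int(qx^2+K^2)d\gamma=\sigma^2\|\mathsf g_0\|^2+\sum_i\|\mathsf g_i\|^2=\mathcal J(k).\tag{A.2}$$
This completes the proof. ∎

### A.3. Proof of Theorem 3.3

Work with the stationary solution. For $k'\in\mathbb H$ put $v_t=\int_{-\infty}^tk'(t-r)\cdot dY_r$. The transfer function from $(dW,dB)$ to $x$ is $(\sigma,\hat k)/\Delta$. Differentiating it shows that the first variation of $(x,u)$ in the direction $k'$ is $(\xi*v,\ v+\eta*v)$. By stationarity and the identity $\mathbb E[Z_t\mid\mathcal F_0]=S_tZ_0$,
$$0=\tfrac12\mathcal J'(k)k'=\mathbb E\Big[v_0\Big(u_0+\int_0^\infty(q\xi_tx_t+\eta_tu_t)dt\Big)\Big]=P_0\,\mathbb E[v_0R(Z_0)].$$
The variables $v_0$ include the coordinates of $y^-_{-\delta}$ and the increments of $Y$ on $[-\delta,0]$, and these generate $\sigma(\mathbf y_0^\circ)$. Joint Gaussianity gives the independence.

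Next, shift the noises on $[-1,0]$ by the drifts $(1-a(1+t))/\sigma$ and $-h(1+t)$. This adds $1+t$ to $x_t$ and leaves $y$ unchanged, so it adds $1$ to $R(Z_0)$. By the Cameron–Martin theorem, the laws of $R(Z_0)$ and $R(Z_0)+1$ are equivalent. Hence $V>0$. ∎

### A.4. Proof of Lemma 3.4

Let $O_t\in L^2(\mathbb R_+;\mathbb R^2)$ be the trajectory of $(\sqrt q\,x,K)$ obtained when $v$, $dW$ and $dB$ are switched off after time $t$. Extend the impulse responses by zero to negative times. By linearity,
$$O_t=x_0\mathsf g_0+\int_0^t\mathsf g_0(\cdot-r)(v_rdr+\sigma dW_r)+\sum_i\int_0^t\mathsf g_i(\cdot-r)dB^i_r .$$
After time $t$ this trajectory follows $S_{\cdot-t}Z_t$. Therefore
$$\|O_t\|^2=\int_0^t\big(qx_r^2+K(\mathbf y_r)^2\big)dr+\mathsf P(Z_t),\qquad\langle O_t,\mathsf g_0(\cdot-t)\rangle=p(Z_t).$$
Itô's formula in the Hilbert space and (A.2) give
$$\mathbb E\|O_t\|^2-\mathbb E\|O_s\|^2=(t-s)\mathcal J(k)+2\,\mathbb E\int_s^tv_rp(Z_r)dr .$$
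Substituting $u^2=K^2+2vK+v^2$ and $K+p=P_0R$ proves (3.1). ∎

## Appendix B. Proofs for Global Optimality

### B.1. Proof of Lemma 4.1

Use the coordinates $(Z_r,\lambda_r)$, where $\lambda_r=e^{-F_+r}y_r^+$. Then $d\lambda_r=e^{-F_+r}G_+dY_r$.

When $v=0$, the process $Z$ preserves $\gamma$, and $\lambda$ is translated by an amount that does not depend on $\lambda$. The linear closed loop therefore preserves $\gamma\otimes\mathrm{Leb}$ over every time interval.

Let $\tau=(t-s)/n$. Replace the drift $v$ by kicks $x\mapsto x+\tau v$ at the times $s+j\tau$, $0\le j<n$, where $v$ is evaluated just before the kick. Give each kick the weight
$$\exp\Big(-\frac{(R+\tau v)^2-R^2}{2V}\Big).$$
By Theorem 3.3, $\gamma\otimes\mathrm{Leb}$ is the product of $N(0,V)$ in the variable $R$ and a measure in $(\mathbf y^\circ,\lambda)$. A kick leaves $(\mathbf y^\circ,\lambda)$ fixed. On each fiber it is the map $R\mapsto R+\tau v$, which is affine with slope $1+\tau\kappa$. By a change of variables, the weighted kick sends $\gamma\otimes\mathrm{Leb}$ to $(1+\tau\kappa)^{-1}\gamma\otimes\mathrm{Leb}$.

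Alternating the two kinds of step, we find that the product of the weights and $\Phi(\lambda_t)$ has integrated expectation at most $\int\Phi=1$.

Now fix the initial state and the noise path, and let $n\to\infty$. The coefficients are Lipschitz and the noise is additive. Gronwall's inequality therefore shows that the kicked path converges uniformly to the solution with drift $v$. The logarithm of the total weight is $-V^{-1}\sum_j(\tau vR+\tau^2v^2/2)$, and it converges to $-V^{-1}\int_s^tvR\,dr$. Fatou's lemma completes the proof. ∎

### B.2. Proof of Lemma 4.2

We use the following known inequality. Let $\mathsf w$ be a Brownian motion in some filtration, let $\Xi$ be measurable at the initial time, and let $\theta$ be progressively measurable and square-integrable. Then
$$\mathbb E\,\Psi\Big(\Xi,\mathsf w+\int\theta\Big)\le\log\mathbb E\,e^{\Psi(\Xi,\mathsf w)}+\frac12\,\mathbb E\int|\theta|^2\tag{B.1}$$
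whenever the left side is integrable. This is the Gibbs variational inequality combined with Föllmer's bound, by which the law of $\mathsf w+\int\theta$ has entropy at most $\frac12\mathbb E\int|\theta|^2$ relative to Wiener measure [20, Proposition 1]. The bound is applied conditionally on $\Xi$.

*Step 1: a comparison system.* Put $s_0=s-t_0$, $\ell_0=y^+_{s_0}$, and $w^0=\phi-K$. Bounded Lipschitz functions are dense in $L^2$ of a finite Borel measure on a metric space. Given $\epsilon>0$, we may therefore choose such a function $w$ with
$$\mathbb E\int_s^t|w-w^0|^2(r,\mathbf y_r)\,dr\le\epsilon .$$
Enlarge $\mathcal F_{s_0}$ by variables $\zeta\sim\gamma$ and $U\sim\mathrm{Unif}[0,1]^{d_+}$, independent of each other and of everything else. Set
$$\bar\zeta=\zeta+(0,\iota(\ell_0+U)),\qquad\Xi=(\bar\zeta,\ell_0).$$
The comparison system starts from $\bar\zeta$ at time $s_0$. It uses the feedback $K$ until time $s$ and $K+w+\kappa x$ afterwards. Let $\Psi(\Xi,\mathsf w)$ be the value of
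$$-\frac1V\int_s^t\big(w(r,\mathbf y_r)+\kappa x_r\big)R(Z_r)dr+\log\Phi\big(e^{-F_+(t-s_0)}y_t^+-\ell_0\big)\tag{B.2}$$
along its solution with noise $\mathsf w=(W,B)$. Here $\Phi$ is the probability density proportional to $(1+|\ell|^2)^{-d_+}$. Given $\ell_0$, the law of $\bar\zeta$ is at most $\bar\gamma$. Lemma 4.1, applied with a translate of $\Phi$, gives $\mathbb Ee^{\Psi(\Xi,\mathsf w)}\le1$.

*Step 2: steering onto the actual path.* Let $D=\bar\zeta-(x_{s_0},\mathbf y_{s_0})$. We construct a correction $(x',y')$ that depends linearly on $D$ and has initial state $D$ at time $s_0$. Let $x'$ move linearly to zero on $[s_0,s_0+1]$. By controllability, choose an input $g$ on that interval such that the solution of $\dot y'=Fy'+Gg$ vanishes at time $s_0+1$. Set $x'$, $y'$ and $g$ equal to zero afterwards.

The actual path plus this correction starts from $\bar\zeta$. From time $s$ on it agrees with the actual path, including the remembered segment. It solves the comparison system with noise $\mathsf w+\int\theta$, where
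$$\theta=\big(\sigma^{-1}[v+\dot x'-ax'-K(\mathbf y')],\ g-hx'\big)\ \text{ on }[s_0,s],\qquad\theta=\big(\sigma^{-1}[w^0-w],\ 0\big)\ \text{ on }[s,t].$$
Since $\mathbb E\|D\|^2\le C(1+\mathbb E\|Z_{s_0}\|^2)$,
$$\mathbb E\int|\theta|^2\le C\Big(1+\mathbb E\|Z_{s_0}\|^2+\mathbb E\int_{s_0}^sv_r^2dr+\epsilon\Big).$$
By (B.1), the expectation of (B.2) along the actual path obeys the same bound. As $\epsilon\downarrow0$, its first term converges in $L^1$ to $-V^{-1}\int_s^tvR\,dr$.

*Step 3: the terminal term.* The argument of $\Phi$ in (B.2) equals $\int_{s_0}^te^{-F_+(r-s_0)}G_+dY_r$. The norm $\|e^{-F_+r}\|$ grows at most polynomially, so this vector has second moment at most $C(1+T)^C(1+J_T(u))$. Jensen's inequality gives
$$-\mathbb E\log\Phi\le Cd_+\log(2+T+J_T(u)),$$
and the lemma follows. ∎

### B.3. Proof of Theorem 4.3

Let $k$ be any critical kernel, and write $J^*=\mathcal J(k)>0$. We first prove (4.1) for $k$ and for every $u\in\mathcal U_T^\kappa$, $\kappa\ge0$.

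*Step 1: moment bounds.* Put
$$j(r)=\mathbb E[qx_r^2+u_r^2],\qquad L(t)=\int_0^te^{-\mu(t-r)}j(r)dr,\qquad\text{so that } j=L'+\mu L .$$
Write the drift of $x$ as $-\mu x+[(a+\mu)x+u]$. Variation of constants and the Cauchy–Schwarz inequality bound $\mathbb Ex_t^2$ by $C(1+L(t))$. The same bound holds for $\mathbb E|y^-_t|^2$ and, with Doob's inequality, for $\mathbb E\sup_{r\le\delta}|Y_t-Y_{t-r}|^2$. Hence
$$\mathbb E\|Z_t\|^2\le C(1+L(t)),\qquad\mathbb Ev_t^2\le C(1+j(t)+L(t)).\tag{B.3}$$

*Step 2: expensive intervals.* Call $I=[r_1,r_2]$ *expensive* if $L(r_2)\ge L(r_1)$ and $\int_Ij\ge2J^*(|I|-t_0)$. The first condition gives $\mu\int_IL\le\int_Ij$. The second condition and (B.3) then give $\int_I\mathbb Ev^2\le C(1+\int_Ij)$. Therefore
$$\int_Ij\ \ge\ J^*(|I|-t_0)+\frac12\int_Ij\ \ge\ J^*|I|+c\int_I\mathbb Ev^2-C .\tag{B.4}$$

Let $\mathcal T=\{r\in[t_0,T]:L(r)\le2J^*/\mu\}$. If $\mathcal T$ is empty, or if $J_T(u)>2J^*T$, then $[0,T]$ is expensive and (4.1) follows from (B.4).

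Otherwise let $s=\min\mathcal T$ and $t=\max\mathcal T$. Then $L(s)\ge L(0)$ and $L(T)\ge L(t)$, and $\mu L>2J^*$ on $[t_0,s)$ and on $(t,T]$. The identity $j=L'+\mu L$ shows that both $[0,s]$ and $[t,T]$ are expensive.

*Step 3: the remaining interval.* The values of $L$ on $[s-t_0,s]$ and the integral $\int_{s-t_0}^sj$ are at most $e^{\mu t_0}L(s)\le C$. Also $L(t)\le C$ and $J_T(u)\le2J^*T$. Lemma 3.4, Lemma 4.2 and (B.3) give
$$\int_s^tj\ge J^*(t-s)+\int_s^t\mathbb Ev^2-C\big(1+d_+\log(2+T)\big).$$
Adding (B.4) for the two outer intervals proves (4.1). Taking $v=0$ in (3.1) gives $J_T(K)\le TJ^*+\mathbb E\mathsf P(Z_0)$.

*Step 4: existence and uniqueness.* Under the hypothesis of (a), Lemma 3.1 supplies a critical kernel. Let $k$ and $k'$ both be critical. Each minimizes $\bar J$, so their costs agree. Apply (4.1) for $k$ to the feedback of $k'$, divide by $T$, and let $T\to\infty$. It follows that $(k-k')*dY=0$ in the stationary closed loop of $k'$. In that loop the transfer matrix from $dB$ to $dY$ is $I+h\hat k'^\top/\Delta_{k'}$. Its determinant $(i\omega-a)/\Delta_{k'}$ is nonzero almost everywhere, so $k=k'$. This proves (a).

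*Step 5: part (b).* Let $a_*$ be the infimum of the drift coefficients for which $\mathbb H$ has no stabilizing kernel. Then $0\le a_*\le a$. By openness, no kernel is stabilizing for $a_*$. Lemma 3.1 therefore forces the optimal costs $J^*(a')$ to tend to infinity as $a'\uparrow a_*$.

Let $u\in\mathcal U_T$ and $a'\in[a_*-1,a_*)$. The same state process solves (2.1) with coefficient $a'$ and control
$$u'=u+(a-a')x\in\mathcal U_T^{a-a'} .$$
Its cost is at most $C_0J_T(u)$, with $C_0$ independent of $a'$. Steps 1–3 give
$$\liminf_{T\to\infty}\,T^{-1}\inf_{\mathcal U_T}J_T\ge J^*(a')/C_0 .$$
Now let $a'\uparrow a_*$. ∎

## Appendix C. Proofs for the Counterexamples

### C.1. A Deterministic Lemma

For a field $\psi$ and a constant $x$, let $y$ solve $\dot y=2x+\psi(t,y)$ with $y(0)=y_0$. Put
$$\mathcal E(x,y_0)=\int_0^1|\psi(t,y(t))+x|^2dt .$$

**Lemma C.1.** *For all $M\ge1$ and $\epsilon>0$ there is a Borel field $\psi:[0,1]\times\mathbb R\to[-4M,4M]$, uniformly Lipschitz in $y$ and periodic in $y$ with some period $\ell$, such that*
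$$\frac1\ell\int_0^\ell\int_{-M}^M\mathcal E(x,y_0)\,dx\,dy_0\le\epsilon .$$

*Proof.* Fix an integer $n\ge1$ and $\ell\in(0,1)$, and let $\varrho=M/n$. Call the lines
$$s\mapsto m\ell+j\varrho s,\qquad m\in\mathbb Z,\quad|j|\le n,$$
*rails*. The set $\mathcal S$ of times in $[0,3]$ at which two rails meet is finite and contains $0$. Choose $\theta\in(0,1)$ such that $\varrho\theta<\ell$ and the points of $\mathcal S$ are more than $3\theta$ apart.

Run the rails on a clock $s(t)$ that stays at $0$ for $t\le\ell$. Afterwards the clock has speed $2$ while $s\in\mathcal S+[-\theta^2,\theta)$ and speed $1$ otherwise. When the speed is $2$, set $\psi=0$. At all other times set
$$\psi=-4M\operatorname{sgn}(d)\min\big(1,\ |d|/w,\ d'/w\big).$$
Here $d$ is the signed displacement from the nearest rail, $d'$ is the distance to the nearest midpoint between consecutive rails, and $0<w<\varrho\theta^2/4$.

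Fix $y_0\notin\ell(\mathbb Z+\frac12)$ and $x\in[-M,M]$ with $|x-j\varrho|<\varrho/(2+2\theta)$ for some $j$. Let $w$ be sufficiently small. By time $\ell$ the solution is within $w$ of some point $m\ell$. We show by induction over the phases that it follows the rail $(m,j)$.

A phase of speed $2$ lasts at most $(\theta+\theta^2)/2$. During it, the solution moves relative to its rail with velocity $2(x-j\varrho)$. It therefore ends at distance at most $w+|x-j\varrho|(\theta+\theta^2)<\varrho\theta/2-w$ from that rail. At this moment all other rails are at least $\varrho\theta$ away from that rail.

In the next phase of speed $1$, distinct rails stay at least $\varrho\theta^2$ apart. The solution approaches its rail at speed at least $4M-|2x-j\varrho|\ge2M$, whereas the adjacent midpoints move relative to the rail at speed at most $M$. So the solution enters the zone $|d|\le w$ within time $\theta/4$. There $\dot d=2x-j\varrho-4Md/w$. The solution stays in the zone, and $\psi$ converges to $j\varrho-2x$ at rate $4M/w$.

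Consequently,
$$\limsup_{w\downarrow0}\mathcal E(x,y_0)\le\varrho^2/4+25M^2(\ell+2\theta|\mathcal S|).$$
The excluded values of $x$ have measure at most $2M\theta$, and $\mathcal E\le25M^2$ on $[-M,M]\times\mathbb R$. Choose $n$ and $\ell$, then $\theta$, and finally $w$ by the reverse Fatou lemma. ∎

### C.2. Proof of Theorem 5.1

Put $r_t=u_t+x_t$. In both models,
$$dx=(-11x+r)dt+dW,\qquad dy=(2x+u)dt+dN=(x+r)dt+dN,$$
where $N=\varepsilon B$ in (A) and $N=\varepsilon(B+\tilde W-\tilde x)$ in (B). Itô's formula for $x^2$ gives
$$J_T(u)=T+\mathbb E\int_0^Tr_t^2dt-\mathbb Ex_T^2 .\tag{C.1}$$
If $\bar J(u)<\infty$, then $\mathbb Ex_T^2$ is bounded along some sequence $T\to\infty$. Hence
$$\bar J(u)\ge1+\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^Tr_t^2dt\ge1 .\tag{C.2}$$

*Step 1: a nonlinear strategy.* Take $\psi$ from Lemma C.1 with $\epsilon=1/M$, and fix $\tau\in(0,1)$. On $[i\tau,(i+1)\tau)$ put $s=t/\tau-i$ and
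$$u_t=\psi(s,\tilde y_s)-b_i',\qquad\tilde y_s=y_t/\tau-b_i-b_i's,$$
with constants $(b_i,b_i')\in[0,\ell]\times[0,1]$. Then
$$d\tilde y=[2(x-b_i')+\psi]ds+\tau^{-1}dN,\qquad r=\psi+(x-b_i').$$
By Fubini's theorem, the constants can be chosen successively so that
$$\mathbb E\big[\mathcal E(x_{i\tau}-b_i',\ y_{i\tau}/\tau-b_i);\ |x_{i\tau}|\le M-1\big]\le1/M .$$

Since $|u|\le5M$, the state stays within $M/2$ of the uncontrolled Ornstein–Uhlenbeck process. By Gaussian tails, the event $|x_{i\tau}|>M-1$ contributes an amount $o_M(1)$ that tends to zero as $M\to\infty$, uniformly in $i$, $\tau$ and $\varepsilon$.

For fixed $M$ and $\varepsilon\le1$, the oscillations of $x$ and $N$ over one step are $O(\sqrt\tau)$ and $O(\varepsilon)$ in $L^2$, uniformly in $i$. Comparing $\tilde y$ with the solution in Lemma C.1 by Gronwall's inequality, we obtain
$$\Big(\frac1\tau\,\mathbb E\int_{i\tau}^{(i+1)\tau}r_t^2dt\Big)^{1/2}\le\big(1/M+o_M(1)\big)^{1/2}+C_\psi\big(\sqrt\tau+\varepsilon/\tau\big).$$
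Let $\varepsilon\to0$, then $\tau\to0$, then $M\to\infty$. Together with (C.1) and (C.2), this proves the first assertion.

*Step 2: affine strategies.* For $t\ge1$ and $g\in L^2(0,1)$, put
$$\chi=\int_{t-1}^tg(t-s)dW_s,\qquad\rho_t^2=\int_{t-1}^t\mathbb Er_s^2ds+\mathbb E|N_t-N_{t-1}|^2 .$$
Let $g_x(s)=e^{-11s}$ and $g_y(s)=(1-e^{-11s})/11$. Variation of constants from time $t-1$ gives
$$|\mathbb E[\chi x_t]-\langle g,g_x\rangle|+|\mathbb E[\chi y_t]-\langle g,g_y\rangle|\le C\|g\|\rho_t .$$
The functions $g_x,g_y$ are linearly independent. Test $r_t=x_t+k_ty_t+f_t$ against the two variables $\chi$ given by their dual basis. This yields
$$1\le C\big(\|r_t\|_{L^2}+(1+|k_t|)\rho_t\big),\qquad|k_t|\le C\big(\|r_t\|_{L^2}+(1+|k_t|)\rho_t\big).$$
Add these inequalities and divide by $1+|k_t|$. We get $\mathbb Er_t^2+\rho_t^2\ge c_1$ for an absolute constant $c_1>0$.

In (B) we have $\mathbb E\int_0^T\tilde x^2\le C(T+J_T(u))$ for $\varepsilon\le1$. Integration in $t$ therefore gives, in both models,
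$$2\,\mathbb E\int_0^Tr_t^2dt\ge c_1(T-1)-C\varepsilon^2\big(T+J_T(u)\big).$$
If $\bar J(u)\le2$ and $\varepsilon$ is small, (C.2) shows that $\bar J(u)\ge1+c_1/4$. ∎

## Appendix D. Proofs for the Interbank Example

### D.1. Proof of Theorem 6.1

The gap $x=X-m$ satisfies (2.1) with $a=-\mathsf a$, control $\tilde u=u-\bar u$, and $\mathbb Ex_0=0$. Suppose that $\bar u=0$, or that $\mathbb Eu_t=\bar u_t$; in the second case $\mathbb Ex_t=0$ for all $t$. In either case, Itô's formula for $x^2$ shows that twice the cost on $[0,T]$ is
$$J_T(\tilde u)+\mathsf q\big(\mathbb Ex_T^2-\mathbb Ex_0^2-\sigma^2T\big)+(1+2\mathsf R_c)\int_0^T\bar u_t^2dt .\tag{D.1}$$
For $\bar u=0$, Theorem 4.3 shows that $K^*$ is optimal, with cost $(J^*-\mathsf q\sigma^2)/2$. Its mean is zero by linearity. Thus $(K^*,0)$ is an equilibrium.

Let $(u,\bar u)$ be any equilibrium, and put $A=\limsup T^{-1}\int_0^T\bar u^2$. By (D.1) and (4.1), twice its cost is at least $J^*-\mathsf q\sigma^2+(1+2\mathsf R_c)A$. In particular $A<\infty$.

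For $\epsilon\in(0,1)$, let $(\bar x,\bar y)$ be the noise-free solution of (2.1) from zero with control $-\epsilon\bar u$. Then
$$\int_0^T\bar u\,\bar x\le0,\qquad\int_0^T\bar x^2\le\frac{\epsilon^2}{\mathsf a^2}\int_0^T\bar u^2 .$$
Consider the deviation $u'_t=(1-\epsilon)\bar u_t+K^*(\mathbf y_t-\bar{\mathbf y}_t)$. Under it, $(x-\bar x,y-\bar y)$ is the centered closed loop of $K^*$. Twice its cost is therefore at most
$$J^*-\mathsf q\sigma^2+\big[(1-\epsilon)^2+2\mathsf R_c(1-\epsilon)+\mathsf Q\epsilon^2/\mathsf a^2\big]A .$$
For small $\epsilon$ the bracket is less than $1+2\mathsf R_c$. Optimality of $u$ forces $A=0$ and identifies the equilibrium cost. Then (D.1) and (4.1) give $T^{-1}\mathbb E\int_0^T|\tilde u-K^*|^2\to0$, which completes the proof. ∎

### D.2. Proof of Theorem 6.2

Here $\mathbb H=L^2(0,\delta)$. For $\delta=0$ the claim follows from Theorem 4.3 with $\mathbb H=\{0\}$. For $\delta>0$, Remark 2.2 and Theorem 4.3 give $J_\delta=\min\mathcal J$.

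*Step 1: the excess cost.* Put $P=a+\alpha$, $\Pi=(a+\beta)/h^2$, $c_0=P\Pi h$, and $k_\infty(r)=-c_0e^{-\varpi r}$. Let $\check x$ be the steady-state Kalman–Bucy estimate. Its error variance is $\Pi$, and it solves $d\check x=(a\check x+u)dt+\Pi h\,dI$, where $dI=dY-h\check x\,dt$ is the innovation. Completing the square gives
$$\mathcal J(k)=J_{\rm PR}+\mathbb E(u+P\check x)^2 .$$
The transfer functions from $dI$ to $\check x$ and to $u$ are $(\hat k+\Pi h)/\Delta_k$ and $\hat k(z+\beta)/\Delta_k$. With $g=k-k_\infty$, it follows that
$$\mathcal J(k)-J_{\rm PR}=\frac1{2\pi}\int\frac{|i\omega+\varpi|^2|\hat g|^2}{|\Delta_k|^2}d\omega,\qquad\Delta_k=\frac{(z+\alpha)(z+\beta)}{z+\varpi}-h\hat g .\tag{D.2}$$
The constraint $k\in\mathbb H$ means that $g(r)=c_0e^{-\varpi r}$ for $r>\delta$.

Define
$$\mathsf W(z)=\frac{(z+\varpi)^2}{(z+\alpha)(z+\beta)},$$
and let $\mathcal W$ be the Fourier multiplier $\overline{\mathsf W(i\omega)}$. Both $\mathcal W$ and its inverse are anticausal convolutions with finite measures. If $\sup_\omega|\hat g|\to0$, then (D.2) equals $(1+o(1))\|\mathcal Wg\|^2$. For $r>\delta$ we have $\mathcal Wg(r)=\mathsf W(\varpi)c_0e^{-\varpi r}$, so
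$$\|\mathcal Wg\|^2\ge\frac{\mathsf W(\varpi)^2c_0^2}{2\varpi}\,e^{-2\varpi\delta}.\tag{D.3}$$
The right side is the expression in the theorem.

*Step 2: the upper bound.* Let $f=\mathcal W^{-1}\big(\mathsf W(\varpi)e^{-\varpi r}1_{r>0}\big)$. Then $f\in L^1\cap L^2(\mathbb R)$ and $f(r)=e^{-\varpi r}$ for $r>0$. Choose
$$g(r)=c_0e^{-\varpi\delta}f(r-\delta)1_{r>0}.$$
This satisfies the constraint. Since $\|g\|_{L^1}\to0$, the kernel $k_\infty+g$ is stabilizing for large $\delta$. The truncation to $r>0$ changes $g$ by $o(e^{-\varpi\delta})$ in $L^2$, so (D.3) is asymptotically attained.

*Step 3: the lower bound.* It remains to show that $\sup|\hat g|\to0$ for the minimizers. Let $\hat g_0$ be the transform of $g1_{(0,\delta)}$, and let $M_\delta=\max_\omega|\hat g_0|$. Then $|\hat g-\hat g_0|\le Ce^{-\varpi\delta}$. Bernstein's inequality gives $|\hat g_0'|\le\delta M_\delta$, so $|\hat g_0|\ge M_\delta/2$ on an interval of length $1/\delta$.

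The integrand in (D.2) is at least $c\min(|\hat g|^2,1)$. If $M_\delta$ stayed away from zero along a subsequence, the excess cost would be at least a constant times $1/\delta$, contradicting Step 2. Hence $\sup|\hat g|\to0$, and (D.3) gives the matching lower bound. ∎
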